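# Minimal inhibition for error-free sensitive transitions in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fadera and Ashwin realise directed graphs as arbitrarily sensitive excitable network attractors in a recurrent neural network with a fixed smooth saturating activation function $\phi_S$. They use one negative weight for each edge. We ask how many negative weights are needed if the realisation is to be almost complete, so that erroneous transitions have measure zero. Consider loop-free graphs in which every vertex has an outgoing edge. If such a graph has no 2-cycles, no network without negative weights realises it almost completely, whatever its size, its amplitude or its non-decreasing Lipschitz activation function. We also bound the probability of error from below, independently of the number of cells, for perturbations with independent components. Conversely, with $\phi_S$ a single negative weight suffices for every loop-free graph, with any prescribed small thresholds. Finally, we let the amplitude tend to zero with a fixed number of cells, bounded parameters and separated states. In this limit the obstruction for $\phi_S$ extends to graphs with 2-cycles. If errors are allowed, $\phi_S$ still realises directed cycles of length at least three without negative weights, but the logistic function does not.

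*MSC:* 37C65, 34C23, 68T07

*Keywords:* Excitable network attractor; Almost complete; Inhibition; Monotone dynamical system

## 1. Introduction

A recurrent neural network can perform a finite state computation by resting at one of several stable equilibria until an input pushes it into the basin of another. Excitable network attractors (ENAs) describe this mechanism by a directed graph [1], and they have been used to locate the errors made by trained networks [2]. A useful network should be both sensitive and reliable: small perturbations should cause transitions, and only the intended ones.

We study what these requirements cost in inhibition. The model is the continuous time recurrent neural network with $n$ cells

$$\dot x_i=f_i(x):=-x_i+\sum_{j=1}^n w_{ij}\phi(x_j)+b_i. \tag{1}$$

Our lower bounds allow any biases $b_i$, and our constructions have $b=0$. We mainly use two activation functions from [3]:

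$$\phi_S(x)=\gamma\left(2x-\tfrac12\right),\qquad \phi_\varepsilon(x)=\frac1{1+e^{-(x-1/2)/\varepsilon}}.$$

Here $\varepsilon>0$ is fixed, and $\gamma(z)=e^{-1/z}/(e^{-1/z}+e^{-1/(1-z)})$ on $(0,1)$, extended by $0$ to the left and $1$ to the right.

Ashwin and Postlethwaite [4] realised graphs without 1-cycles, 2-cycles or $\Delta$-cliques (transitive triangles), called *admissible* graphs, using an activation function that depends on the sensitivity. Fadera and Ashwin [3] fixed the activation function to be $\phi_S$ and treated the other loop-free graphs by adding cells. For admissible graphs with a common threshold $\theta$, they obtained almost completeness at amplitudes between $\theta$ and $\sqrt2\,\theta$. Both constructions have one negative weight per edge.

Call a loop-free graph *non-halting* if every vertex has an outgoing edge. We prove the following.

- A non-halting graph without 2-cycles has no almost complete realisation with non-negative weights, for any non-decreasing Lipschitz $\phi$ (Theorem 3.1). This covers every non-halting admissible graph.
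- With $\phi_S$, every loop-free graph has an almost complete realisation with exactly one negative weight (Theorem 4.1). Small thresholds can be prescribed edge by edge, and the restriction to a factor $\sqrt2$ disappears.
- With $\phi_S$, every loop-free graph without 2-cycles can be realised at arbitrary sensitivity with non-negative weights, if errors are allowed (Theorem 4.3). So it is reliability that needs inhibition.
- Let the amplitude tend to zero with $n$ fixed, parameters bounded and states separated. With $\phi_S$, the least number of negative weights for almost completeness is then exactly one for every non-halting graph (Theorem 5.1). With $\phi_\varepsilon$, every directed cycle needs a negative feedback loop, even if errors are allowed (Theorem 5.2).

Networks with non-negative weights are monotone dynamical systems. These have no attracting periodic orbits [5], and negative loops are known to be necessary for stable oscillation [6]. This does not settle our question, because an ENA is driven by perturbations of both signs, and Theorem 4.3 shows that its cycles can exist without inhibition. The closest result we know is Hirsch's theorem that a compact chain transitive set of a smooth strongly monotone system is unordered or lies in an arc of equilibria [7]. It does not apply directly to reducible networks or to the flat function $\phi_S$.

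Inhibition has also been counted in other models. Markov [8] found the number of negations needed in Boolean circuits, and Huffman [9] showed that one suffices with feedback. Lynch, Musco and Parter [10] counted inhibitory neurons in stochastic winner-take-all networks. Here we count individual weights, and we must control almost every trajectory of a smooth flow, including those where several transitions begin together.

## 2. Background

Throughout, $G$ is a directed graph without 1-cycles, with vertices $1,\dots,N$ and $E$ edges. We write $k\to l$ for an edge. The *nodes* $\xi_1,\dots,\xi_N$ are distinct asymptotically stable equilibria of (1), with basins $W^s(\xi_k)$. The flow is $\Phi_t$, and $B_\delta$ denotes an open Euclidean ball. The first definition follows [3,4].

**Definition 2.1.** The *threshold* from $\xi_k$ to $\xi_l$ is the distance from $\xi_k$ to $W^s(\xi_l)$. The network *realises* $G$ as an ENA at amplitude $\delta$ if, for $k\ne l$, the ball $B_\delta(\xi_k)$ meets $W^s(\xi_l)$ exactly when $k\to l$. The realisation is *almost complete* if, for each $k$, almost every point of $B_\delta(\xi_k)$ lies in
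$$W^s(\xi_k)\cup\bigcup_{k\to l}W^s(\xi_l).$$

**Definition 2.2.** A *kick* is a vector $v\in\mathbb R^n$. It is *correct* if, for every $k$, the point $\xi_k+v$ lies in $W^s(\xi_l)$ for some $l$ with $l=k$ or $k\to l$. We then write $F_v(k)=l$.

**Definition 2.3.** The network is *excitatory* if $w_{ij}\ge0$ for all $i\ne j$. A *negative feedback loop* is a directed cycle of at least two distinct cells along which the product of the weights is negative.

We compare vectors coordinatewise, and write $x\ll y$ if every inequality is strict. We use two standard results.

*Comparison principle* [5, Chapter 3]. In an excitatory network with non-decreasing Lipschitz $\phi$, the inequality $x\le y$ implies $\Phi_t(x)\le\Phi_t(y)$ for $t\ge0$. If $f(x)\le0$, then $\Phi_t(x)$ is non-increasing in $t$.

*Harris inequality* [11,12]. If $\mu$ is a product probability measure on $\mathbb R^n$, and the Borel sets $X,Y$ are both upward closed or both downward closed, then $\mu(X\cap Y)\ge\mu(X)\mu(Y)$.

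Section 3 proves the general lower bound and Section 4 gives the constructions. Section 5 treats the limit of vanishing amplitude. Two supporting lemmas are proved in the appendices.

## 3. Erroneous transitions in excitatory networks

For a random kick with law $\mu$, define

$$\begin{aligned}
\pi_{\rm err}&=\mu\{v: v\text{ is not correct}\},\\
\pi_{\rm edge}&=\min_{k\to l}\ \mu\{v:\xi_k+v\in W^s(\xi_l)\},\\
\pi_{\rm rest}&=\mu\{v:\xi_k+v\in W^s(\xi_k)\text{ for every }k\}.
\end{aligned}$$

**Theorem 3.1.** *Let $G$ be non-halting and have no 2-cycles. Consider any excitatory network with non-decreasing Lipschitz $\phi$, and any choice of nodes.*

1. *The network is not an almost complete realisation of $G$ at any amplitude.*
2. *If the components of the kick are independent, then $\pi_{\rm err}\ge\pi_{\rm edge}\,\pi_{\rm rest}$.*

When transitions are rare, $\pi_{\rm rest}$ is close to one. The error probabilities at the nodes then add up to at least about the probability of the rarest intended transition. Adding cells cannot change this.

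The proof rests on a lemma about ordered graphs. Suppose the vertices carry a partial order $\preceq$. A *move* is an order-preserving map $F$ of the vertices such that, for each $k$, either $F(k)=k$ or $k\to F(k)$. It is *raising* if $F(k)\succeq k$ for all $k$, and *lowering* if $F(k)\preceq k$ for all $k$.

**Lemma 3.2.** *Let $G$ be non-halting, and let $C$ be a strongly connected component that no edge leaves. Suppose that for each edge $k\to l$ there are a lowering move $D$ and a raising move $U$ with*
$$D(k)\preceq l\preceq U(k). \tag{2}$$
*Then $C$ has a least element and contains a 2-cycle.*

**Proof.** Every move maps $C$ into itself. Suppose that $j\in C$ is fixed by all lowering moves. If $k\succeq j$ and $k\to l$, then (2) gives $l\succeq D(k)\succeq D(j)=j$. By strong connectivity, $j$ is the least element of $C$. A minimal element of $C$ is fixed by all lowering moves. Hence $C$ has a least element $o$, and every other element of $C$ is displaced by some lowering move.

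Apply (2) to an edge leaving $o$. This gives a raising move $U$ with $U(o)\ne o$. The iterates $U^m(o)$ increase to a fixed point $k^*\ne o$ of $U$. Every fixed point $k\in C$ of $U$ satisfies $k=U^m(k)\succeq U^m(o)$, so $k\succeq k^*$.

Choose a lowering move $D$ with $D(k^*)\ne k^*$. The iterates $(D\circ U)^m(o)$ are non-decreasing because $o$ is least. They are bounded by $k^*$ because $D(U(k^*))\preceq k^*$. They therefore reach some $k\preceq k^*$ with $D(U(k))=k$.

If $U(k)=k$, then $k=k^*$ and $D(k^*)=k^*$, a contradiction. Hence $k\to U(k)\to k$ is a 2-cycle. □

**Proof of Theorem 3.1.** Set $k\preceq l$ when $\xi_k\le\xi_l$. By comparison, $F_v$ is a move for every correct $v$. We show that (2) holds if either assertion fails. Lemma 3.2 then gives a 2-cycle, which is a contradiction.

*1. Almost completeness implies (2).* Almost every kick in $B_\delta(0)$ is correct. Given $k\to l$, choose $v\in B_\delta(0)$ with $\xi_k+v\in W^s(\xi_l)$. The coordinatewise maximum $\max(v,0)$ also lies in $B_\delta(0)$. The points of this ball above $\max(v,0)$ form a set of positive measure, so they include a correct kick $v'$.

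Comparison with $0$ shows that $F_{v'}$ is raising. Comparison with $v$ shows that $F_{v'}(k)\succeq l$. Likewise, a correct kick in the ball below $\min(v,0)$ gives the lowering move.

*2. The inequality $\pi_{\rm err}<\pi_{\rm edge}\pi_{\rm rest}$ implies (2).* Given $k\to l$, let $X$ be the upward closure of $\{v:\xi_k+v\in W^s(\xi_l)\}$. Let $Y$ be the upward closure of the set defining $\pi_{\rm rest}$. Both are open, and the Harris inequality gives
$$\mu(X\cap Y)\ge\pi_{\rm edge}\pi_{\rm rest}>\pi_{\rm err}.$$
So $X\cap Y$ contains a correct kick $v'$. By comparison, $F_{v'}$ is raising and $F_{v'}(k)\succeq l$. Downward closures give the lowering move. □

**Remark.** The proof uses only that the flow preserves order. It therefore allows arbitrary time constants, and it covers the formulation $\dot z=-z+\phi(Wz)$ of [3, Section 4]. The hypothesis on 2-cycles cannot be dropped: the single cell $\dot x=-x+\phi_S(x)$ realises a 2-cycle almost completely when $\delta>1/2$.

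## 4. Realisation of graphs with one negative weight

In this section $\phi=\phi_S$ and $b=0$.

**Theorem 4.1.** *For every $G$ there is $\delta_0>0$ with the following property. Given numbers $\theta_e\in(0,\delta_0)$, one for each edge, there is a network of $5N+2E+3$ cells with linearly stable nodes such that:*

1. *Exactly one entry of $W$ is negative.*
2. *The threshold of each edge $e$ equals $\theta_e$.*
3. *Almost every kick in $(-\delta_0,\delta_0)^n$ is correct, and the network realises $G$ almost completely at every amplitude $\delta\in(\max_e\theta_e,\delta_0]$.*

*Each $\theta_e$ is set by one weight in $(1/4,1/2)$. All other weights depend only on $G$.*

As in [3], the thresholds come from cells close to a saddle-node bifurcation. The use of separate cells for vertices and edges goes back to [1]. Put
$$H(x)=x-\tfrac12\phi(x),\qquad M(x)=x-\tfrac35\phi(x),$$
and define $x_*<1/2$ by $\phi(x_*)=1/5$. The following scalar facts are proved in Appendix A.

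**Lemma 4.2.**

(a) *Every solution of $\dot x=-H(x)$ or of $\dot x=-M(x)$ tends to $0$.*

(b) *The equation $\dot x=\frac15-M(x)$ has equilibria $\frac15,\frac12,\frac45$. The first attracts $(-\infty,\frac12)$ and the last attracts $(\frac12,\infty)$.*

(c) *There are $\alpha>\frac14$ and $\theta_*,\kappa>0$, with $\alpha+\theta_*<x_*$, such that the following holds. For each $\theta\in(0,\theta_*]$ there is $c=c(\theta)\in(\frac14,\frac12)$ for which $\dot x=c-H(x)$ has exactly three equilibria $y^-<y^+<c+\frac12$, where $y^-<\alpha<y^+=y^-+\theta$. The outer two are linearly stable, and $c-H\ge\kappa$ on $[x_*,\frac34]$.*

**Proof of Theorem 4.1.** We call a cell *silent* when its output $\phi(x_i)$ is zero. The proof has six parts.

*1. The network.* One cell obeys $\dot z=-z+\phi(z)$. When it starts near $1$, it converges to $1$ and its output is identically $1$. The positive constant terms below are weights from this cell.

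Each edge $e=(k,l)$ has a *sensor* $s_e$ and a *gate* $g_e$. The sensors leaving $k$ are supplied by a cell $q_k$:

$$\begin{aligned}
\dot s_e&=-s_e+\tfrac12\phi(s_e)+c(\theta_e)\phi(q_k),\\
\dot g_e&=-g_e+\phi(s_e),\\
\dot q_k&=-q_k+K\phi(p_k).
\end{aligned}$$

The remaining cells form the *core*:

$$\begin{aligned}
\dot p_k&=-p_k+\tfrac35\phi(p_k)+\tfrac15\phi(h_k)+K\sum_{j\to k}\phi(g_{(j,k)}),\\
\dot r_k&=-r_k+\tfrac25\phi(p_k),\\
\dot a&=-a+\tfrac14+\sum_k\frac{\lambda_k}{\phi(2/5)}\phi(r_k)+\sum_e\phi(g_e),\\
\dot u&=-u+\tfrac34-\tfrac12\phi(a),\\
\dot d_k&=-d_k+A_k\phi(u),\\
\dot h_k&=-h_k+A'_k\phi(d_k).
\end{aligned}$$

The only negative weight runs from $a$ to $u$. The cell $p_k$ records whether $k$ is the current vertex, and it needs support from $h_k$ to stay high. A firing gate removes all support and charges the cell of its target vertex. If several targets are charged, the level of $a$ removes support from all but the highest surviving one.

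Let $\lambda_k=3^{k-N-2}$, so that $\sum_{j\le k}\lambda_j<\frac32\lambda_k$ and $\frac14+3\lambda_k<\frac34$. The function $\psi(a)=\phi(\frac34-\frac12\phi(a))$ decreases strictly from $1$ to $0$ on $[\frac14,\frac34]$. Choose $A_k$ with $A_k\psi(\frac14+3\lambda_k)=\frac14$. We can then choose $A'_k>0$ so that the non-increasing function $\chi_k(a)=A'_k\phi(A_k\psi(a))$ satisfies
$$\chi_k(\tfrac14+2\lambda_k)=1,\qquad \chi_k(\tfrac14+3\lambda_k)=0. \tag{3}$$
This function gives the steady value of $h_k$ for constant $a$. The constant $K\ge2$ is chosen in (4) and (5) below.

*2. The nodes.* Let $y_e^\pm$ be given by Lemma 4.2(c) for $\theta_e$. Define $\xi_k$ as follows.

- Set $z=1$ and $p_k=\frac45$, with $p_j=0$ for $j<k$ and $p_j=\frac15$ for $j>k$.
- Set $s_e=y_e^-$ for edges leaving $k$, and $s_e=0$ otherwise.
- Give the other cells the steady values that these determine.

All gates are then below $\frac15$, and $a=\frac14+\lambda_k$. By (3), $\phi(h_j)$ is $1$ for $j\ge k$ and $0$ for $j<k$. So $\xi_k$ is an equilibrium.

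At $\xi_k$, the derivative $\phi'$ vanishes at $z$, at every $p_j$ and at every $g_e$. The Jacobian is therefore triangular in the order $z,p,q,r,a,u,d,h,s,g$. Its diagonal entries are $-1$ or $-H'(y_e^-)<0$, so $\xi_k$ is linearly stable.

With silent gates, the core is an autonomous system that involves neither $K$ nor the thresholds. Its equilibria above are linearly stable. We can therefore fix $\delta_0<\min(\theta_*,\frac1{20})$, independently of $K$ and the thresholds, with the following property. If this system starts within $\delta_0$ of its value at any $\xi_k$ in each coordinate, then it returns to that value with $p_k\ge\frac34$ throughout.

From now on we consider a trajectory with $\|x(0)-\xi_k\|_\infty<\delta_0$. Define
$$\sigma(t)=\int_0^te^{-(t-t')}\sum_e\phi(g_e(t'))\,dt'.$$
Then $a-\sigma$ obeys the equation for $a$ without its gate terms.

*3. Support and suppression.* There is $T>0$, independent of $K$, the thresholds and the trajectory, such that the following hold for each vertex $j$.

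**(P)** If $\sigma\le\lambda_1/4$ and $p_i\le\frac12$ for all $i>j$ throughout $[t,\infty)$, then $\phi(h_j)=1$ throughout $[t+T,\infty)$.

**(Q)** If $\liminf a\ge\frac14+3\lambda_j$ and the gates into $j$ are eventually silent, then $p_j\to0$.

The variables $r_i,a-\sigma,u,d_i,h_i$ are bounded independently of $K$ and the thresholds, and each relaxes towards its input at rate one.

In (P), each $r_i$ with $i>j$ has input at most $\frac15$, so it becomes silent in bounded time. The other $r_i$ have input at most $\frac25$. Since $\sum_{i\le j}\lambda_i+\lambda_1/4<\frac74\lambda_j$, we have $a\le\frac14+2\lambda_j$ after a bounded time. Passing this bound through $u,d_j,h_j$ and using (3) gives $h_j\ge\frac34$ after a further bounded time.

In (Q), the same chain gives $h_j\to0$. Eventually $\dot p_j=-M(p_j)$, and Lemma 4.2(a) applies.

*4. The old vertex is switched off.* Initially every sensor is below $\alpha+\theta_*<x_*$ and every gate is below $\frac14$. Call $e$ *triggered* if $s_e(0)>y_e^+$. Only edges leaving $k$ can be triggered. Let $J$ be the set of their targets, so $k\notin J$.

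We always have $\dot s_e\le c(\theta_e)-H(s_e)$. An untriggered sensor therefore stays at or below $y_e^+$, strictly so if it starts strictly below. Its gate stays silent. It follows that
$$p_j(t)<\tfrac14\quad\text{for all }t\ge0\text{ and }j\notin J\cup\{k\}.$$
If $J$ is empty, the trajectory returns to $\xi_k$ unless some $s_e(0)$ equals $y_e^+$.

Suppose $J$ is not empty. While all sensors are below $x_*$, the gates are silent, $p_k\ge\frac34$ and $q_k\ge K-1$. The triggered sensors then increase towards their upper equilibria. So there is a first time $t_0$ at which some sensor $s_e$ equals $x_*$.

For as long as $q_k\ge\frac34$, this sensor rises at rate at least $\kappa$ to $\frac34$ and stays above it. Its gate then rises above $\frac34$, after which $\dot\sigma\ge1-\sigma$. Hence there is $T_0$, independent of $K$ and the thresholds, such that $\sigma(t)\ge\frac12$ whenever $t\ge t_0+T_0$ and $q_k\ge\frac34$ on $[t_0,t]$. We require
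$$(K-1)e^{-T_0}\ge\tfrac34. \tag{4}$$
Since $\dot q_k\ge-q_k$, this ensures that $\sigma$ reaches $\frac12$.

Suppose that $p_k\ge\frac12$ for all time. Then $q_k\ge K/2$ for all time, so $\liminf\sigma\ge\frac12$ and $\liminf a\ge\frac34$. By (Q), $p_k\to0$, a contradiction.

Thus $p_k<\frac12$ at some time. The gates into $k$ are silent, so $\dot p_k\le\frac15-M(p_k)$, and Lemma 4.2(b) gives $\limsup p_k\le\frac15$. Then $q_k\to0$, and the sensors leaving $k$ tend to zero by Lemma 4.2(a). All gates are eventually silent, and $\sigma\to0$.

*5. Exactly one new vertex remains.* Let $t_1$ be the last time at which $\sigma=\lambda_1/4$. Only triggered edges contribute to $\sigma$, and there are fewer than $N$ of them. By variation of constants, some $j\in J$ has $p_j(t_1)\ge K\lambda_1/(4N)-1$. We require
$$\frac{K\lambda_1}{4N}-1\ge e^{NT}. \tag{5}$$
Then $p_j\ge1$ on $[t_1,t_1+NT]$.

Put $T_i=t_1+(N+1-i)T$ for $1\le i\le N+1$. Let $l$ be the largest vertex such that $p_l(t)>\frac12$ for some $t\ge T_l$. Such a vertex exists, since $j$ qualifies.

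For every $i>l$ we have $p_i\le\frac12$ on $[T_{l+1},\infty)$. By (P), $\phi(h_l)=1$ on $[T_l,\infty)$. So once $p_l$ exceeds $\frac12$ in this interval, it stays above $\frac12$ and tends to $\frac45$. In particular $l\in J$.

Now $\liminf a\ge\frac14+\lambda_l$, and (Q) gives $p_i\to0$ for $i<l$. For $i>l$, (P) shows that eventually $\dot p_i=\frac15-M(p_i)$. Hence either $p_i\to\frac15$, or $p_i=\frac12$ for all large $t$.

If the second alternative never occurs, the core and the cells $q_i$ converge to their values at $\xi_l$. The sensors leaving $l$ have stayed strictly below $y_e^+$, so they converge to $y_e^-$. The other sensors tend to zero. Thus $x(t)\to\xi_l$.

*6. Almost completeness and thresholds.* Every excluded initial condition has $s_e(0)=y_e^+$ for some $e$, or $p_i(m)=\frac12$ for some $i$ and some positive integer $m$. Each $\Phi_m$ is a diffeomorphism, so these points lie in countably many smooth hypersurfaces. Almost every kick in the cube is therefore correct.

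By part 4, a point of the cube can converge to $\xi_l$ with $l\ne k$ only if $e=(k,l)$ is a triggered edge. Its distance from $\xi_k$ then exceeds $\theta_e$.

Conversely, raise only $s_e$, by any amount in $(\theta_e,\delta_0)$. Then $J=\{l\}$, and part 4 shows that every $p_i$ with $i\ne l$ is eventually below $\frac14$. By part 5 the trajectory converges to $\xi_l$. This proves assertions 2 and 3. □

### 4.1. Realisations with no negative weights

If errors are allowed, the remaining negative weight can be removed for the graphs of Theorem 3.1.

**Theorem 4.3.** *Let $G$ have no 2-cycles. For every sufficiently small $\delta>0$, a network of $3N+1$ cells with all weights in $[0,1]$ realises $G$ at amplitude $\delta$.*

**Proof.** Let $\delta<\min(\theta_*,\alpha-\frac14)$ and $\theta=\delta/2$, and take $c,y^\pm$ from Lemma 4.2(c). Use the constant cell $z$ together with

$$\begin{aligned}
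\dot x_k&=-x_k+\tfrac12\phi(x_k)+(\tfrac12-c)+(2c-\tfrac12)\phi(q_k),\\
\dot g_k&=-g_k+\phi(x_k),\\
\dot q_k&=-q_k+\sum_{j\to k}\phi(g_j).
\end{aligned}$$

The input to $x_k$ from other cells lies between $\frac12-c$ and $c$. Since $H(1-x)=\frac12-H(x)$, its equilibria at the lower input are $\frac12-c$, $1-y^+$ and $1-y^-$. Whatever $q_k$ does, each of the inequalities $x_k<y^+$ and $x_k>1-y^+$ persists once it holds.

Define $\xi_k$ by $x_k=1-y^-$, with $x_l=y^-$ if $k\to l$ and $x_j=\frac12-c$ otherwise. The other cells take their steady values. Then $g_k>\frac45$, every other $g_j$ is below $\frac15$, and every $q_j$ is $0$ or $1$. This is an equilibrium, and its Jacobian is triangular with negative diagonal.

If $j\ne k$ and $k\not\to j$, then $x_j<y^+$ on $B_\delta(\xi_k)$. This persists, so there is no connection to $\xi_j$.

Let $k\to l$, and perturb only $x_k$ and $x_l$. Every other $x_j$ stays below $y^+$, with $g_j$ silent. Since $l\not\to k$, the cell $x_k$ always receives the lower input.

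First set $x_l(0)=y^++\theta/4$ and $x_k(0)=1-y^+$. This point lies in $B_\delta(\xi_k)$. The cell $x_k$ stays constant with $\phi(g_k)=1$, so $x_l$ rises above $\frac34$ in finite time. By continuity it still does so when $x_k(0)$ is slightly smaller.

For that initial condition, $x_k\to\frac12-c$, while $x_l$ eventually stays above $1-y^+$. The outputs of all cells $g_j,q_j$ are then eventually those at $\xi_l$, and the trajectory converges to $\xi_l$. □

## 5. The limit of vanishing amplitude

A *sensitive family* for $G$ is a sequence of networks $f^m$, with the same $n$ and $\phi$, that realise $G$ at amplitudes $\delta_m\to0$. We require that the parameters $(W^m,b^m)$ converge, and that the nodes $\xi_k^m$ converge to distinct points $\xi_k$. The limit network is denoted by $f$, with matrix $W$. This is the regime of [3], and Theorems 4.1 and 4.3 both give such families.

**Theorem 5.1.** *Let $\phi=\phi_S$ and let $G$ be non-halting. No sensitive family for $G$ consists of excitatory, almost complete realisations. Hence, by Theorem 4.1, the least number of negative weights in a sensitive family of almost complete realisations is exactly one.*

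**Theorem 5.2.** *Let $\phi=\phi_\varepsilon$ and let $G$ contain a directed cycle. The limit matrix of every sensitive family for $G$ has a negative feedback loop.*

In particular, Theorem 4.3 has no analogue for sensitive families with logistic activation.

We use two operations on networks. Given an equilibrium $\xi$ and a set $P$ of cells, the *subnetwork* $f^P$ is obtained by freezing the other cells at $\xi$. To *reflect* a cell is to replace $x_i$ by $1-x_i$. Both activation functions satisfy $\phi(1-x)=1-\phi(x)$, so reflection changes the biases and reverses the signs of the weights joining that cell to the others. Both operations preserve the form (1). Reflecting all cells preserves $W$ and reverses the order.

The next lemma is proved in Appendix B.

**Lemma 5.3.** *In an excitatory network with activation $\phi_S$ or $\phi_\varepsilon$, every equilibrium $\xi$ has a neighbourhood containing no other equilibrium $x$ with $x\ge\xi$ or $x\le\xi$.*

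Let $\xi^m\to\xi$ be equilibria of networks $f^m\to f$, and let $\delta_m\to0$. A *round trip* consists, for each $m$, of a fixed number of convergent forward trajectories of $f^m$. The first starts within $\delta_m$ of $\xi^m$. Each later one starts within $\delta_m$ of the limit of its predecessor, and the last converges to $\xi^m$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in time.

**Lemma 5.4.** *Let $S$ be a non-empty set of cells, let $\eta_i>\xi_i$ for $i\in S$, and put $R=\{x:x_i>\eta_i\text{ for all }i\in S\}$. Suppose there is $\rho>0$ such that, for large $m$ and each $i\in S$, we have $f_i^m(x)>0$ at all points $x\in\overline R$ of the closure of a round trip with $x_i\le\eta_i+\rho$. Then this round trip avoids $R$ for large $m$.*

**Proof.** A trajectory of the round trip cannot leave $R$. If it enters $R$, its limit is an equilibrium in $\overline R$, so this limit has $x_i>\eta_i+\rho$ for all $i\in S$. When $\delta_m<\rho$, the next trajectory starts in $R$. By induction $\xi^m\in R$, which is false for large $m$. □

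### 5.1. The saturating activation function

We first show that a round trip which starts upwards, and never falls appreciably below $\xi$, cannot get away from $\xi$ on its first trajectory.

**Lemma 5.5.** *Let the $f^m$ be excitatory with activation $\phi_S$. Suppose a round trip starts at points $x^m(0)\ge\xi^m$ and lies in $\{x\ge\xi-o(1)\}$. Then its first trajectory $x^m(t)$ stays within $o(1)$ of $\xi$.*

**Proof.** Translate so that $\xi=0$. Since $f$ is excitatory and Lipschitz, there is $L$ with $f_i(y)\ge-Ly_i$ for all $y\ge0$.

*1. An alternative for each subnetwork.* The following argument is in the spirit of Dancer and Hess [13]. We claim that each non-empty set $P$ of cells satisfies at least one of these statements.

(a) There are arbitrarily small non-zero $\eta\ge0$, supported in $P$, such that $f_i(\eta)>0$ whenever $\eta_i>0$.

(b) There is $\zeta\gg0$ in $\mathbb R^P$ whose trajectory under $f^P$ tends to $0$.

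By Lemma 5.3, for small $\ell$ the only equilibrium of $f^P$ in $[0,\ell]^P$ is $0$. Let $\Delta$ be the simplex $\{y\in\mathbb R^P:y\ge0,\ \sum y_i=\ell\}$. For $\nu>0$, the vector $f^P(y)+Ly+\nu\mathbf1$ is strictly positive on $\Delta$. Rescale it to lie in $\Delta$ and apply Brouwer's theorem. This gives $y\gg0$ in $\Delta$ and a real $\lambda$ with
$$f^P(y)+\nu\mathbf1=\lambda y.$$

If $\lambda\le0$ for some such $\ell$ and $\nu$, then $f^P(y)\le0$. The trajectory of $y$ decreases to an equilibrium in $[0,\ell]^P$, which gives (b).

Otherwise, let $\nu\to0$ along a subsequence. For every small $\ell$ we obtain $y\in\Delta$ with $f^P(y)=\lambda y$ and $\lambda\ge0$. Since $y$ is not an equilibrium, $\lambda>0$. This gives (a).

*2. An escaping trajectory crosses a barrier.* Fix one $\zeta$ for each $P$ satisfying (b). If the lemma fails, then along a subsequence $|x^m(t)|$ reaches some fixed $r>0$. We may take $r$ smaller than every coordinate of these finitely many vectors $\zeta$.

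Let $t_m$ be the first time at which $|x^m|=r$. By continuous dependence, $t_m\to\infty$. By comparison, $x^m(t)\ge\xi^m$. A subsequence of $x^m(t_m+\cdot)$ therefore converges to a solution $x(t)$ of $\dot x=f(x)$ on $t\le0$, with
$$x(t)\ge0,\qquad |x(t)|\le r=|x(0)|.$$

Let $P$ be the support of $x(0)$. Since $\dot x_i\ge-Lx_i$, the coordinates outside $P$ vanish for all $t\le0$. So $x(t)$ solves the subnetwork $f^P$. If (b) held, comparison of $x(-t)$ with $\zeta$ as $t\to\infty$ would give $x(0)=0$. Hence (a) holds.

Choose $\eta$ in (a), with support $S$, such that $\eta_i<x_i(0)$ on $S$. The round trip enters the set $R$ of Lemma 5.4 for large $m$. On the part of its closure in $\overline R$ we have $x\ge\eta-o(1)$. If also $x_i\le\eta_i+\rho$ with $i\in S$, the excitatory signs give
$$f_i^m(x)\ge f_i(\eta)-O(\rho)-o(1).$$
This is positive for small $\rho$ and large $m$, contradicting Lemma 5.4. □

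**Proof of Theorem 5.1.** Suppose such a family exists, and let $C$ be a strongly connected component that no edge leaves. Part 1 of the proof of Theorem 3.1 gives (2) without any assumption on 2-cycles. By Lemma 3.2, $C$ has a least vertex $o$. After passing to a subsequence, $o$ is independent of $m$. Write $\xi^m=\xi_o^m$ and $\xi=\xi_o$.

Take any $k_m\in C$ and $v_m\in B_{\delta_m}(0)$. Choose a correct kick $v'_m\le\min(v_m,0)$ in the same ball. Its move is lowering, so it fixes $o$. The trajectory of $\xi^m+v'_m$ is therefore a round trip lying below $\xi^m$. By Lemma 5.5 with all cells reflected, it stays within $o(1)$ of $\xi$.

By comparison, the trajectory of $\xi^m_{k_m}+v_m$ lies above it. Since $k_m$ and $v_m$ were arbitrary, all trajectories from the balls about the nodes of $C$ lie in $\{x\ge\xi-o(1)\}$.

Part 1 of the proof of Theorem 3.1 also gives a non-negative kick in $B_{\delta_m}(0)$ taking $o$ to some $l\ne o$. Along a subsequence, $l$ is fixed. Follow this transition by a path in $C$ back to $o$. The resulting round trip satisfies the hypotheses of Lemma 5.5, so $\xi_l=\xi_o$. This contradicts the distinctness of the limit nodes. □

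### 5.2. The logistic activation function

We use the Perron–Frobenius theorem in the following form. An irreducible matrix with non-negative off-diagonal entries has a simple real eigenvalue that exceeds the real part of every other eigenvalue. Its eigenvector is strictly positive, and is the only non-negative eigenvector up to scale.

**Proof of Theorem 5.2.** Suppose $W$ has no negative feedback loop. A directed cycle of $G$ gives a round trip from one of its nodes $\xi^m\to\xi$. We show that the whole round trip stays within $o(1)$ of $\xi$, which contradicts the distinctness of the limit nodes.

*1. Reduction to an irreducible excitatory block.* Order the strongly connected components of $W$ so that each receives input only from itself and earlier components. Let $P$ be a component, and assume the claim for the coordinates in all earlier ones. On the closure of the round trip,
$$f_i^m(x)=f_i^P(x_P)+o(1),\qquad i\in P. \tag{6}$$

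Ignoring self-connections, every closed walk in $P$ has positive sign. The sign of a walk from a fixed cell of $P$ to a cell $i$ therefore depends only on $i$. Reflecting the cells for which this sign is negative makes $f^P$ excitatory.

Since $\phi_\varepsilon'>0$, the matrix $Df^P(\xi_P)$ is irreducible. It is a diagonal block of the block triangular matrix $Df(\xi)$, which is a limit of Jacobians at stable equilibria. Its leading eigenvalue is therefore at most zero.

*2. Escape from $\xi_P$ is irreversible.* Suppose some trajectory of the round trip does not stay within $o(1)$ of $\xi_P$ in the coordinates $P$, and take the first such trajectory. It starts at $\xi_P+o(1)$ in these coordinates. As in Lemma 5.5, for any sufficiently small $r$ we obtain a limit solution $x(t)$ of $f^P$ on $t\le0$ with
$$|x(t)-\xi_P|\le r=|x(0)-\xi_P|.$$

For small $r$ this is impossible if the leading eigenvalue is negative. So that eigenvalue is zero, and all others have negative real part. A solution that stays near $\xi_P$ in backward time lies on the local centre-unstable manifold [14]. Here this manifold is a $C^1$ curve tangent to the positive eigenvector.

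For small $r$, the curve has a strictly positive tangent throughout the ball of radius $r$. By Lemma 5.3, it contains no equilibrium there except $\xi_P$. The solution must move along it away from $\xi_P$, since it is inside the ball before time $0$. After reflecting all of $P$ if necessary, the point $\eta=x(-1)$ satisfies
$$\xi_P\ll\eta\ll x(0),\qquad f^P(\eta)\gg0.$$

By (6) and the excitatory signs, Lemma 5.4 applies with $S=P$. But the round trip enters $\{x_P\gg\eta\}$ for infinitely many $m$. This contradiction completes the induction. □

## 6. Discussion and future directions

For $\phi_S$ and non-halting graphs, the number of negative weights in the almost complete sensitive realisations of [3] can be reduced from $E$ to one, and no further. The effect of that weight is visible for kicks uniform on the cube $(-\delta_0,\delta_0)^n$. The network of Theorem 4.1 then has $\pi_{\rm err}=0$, with $\pi_{\rm edge}$ and $\pi_{\rm rest}$ both positive. For a non-halting graph without 2-cycles, Theorem 3.1 forbids this in an excitatory network of any size.

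The construction has costs. It uses more than the $N$ cells that [3] uses for admissible graphs, its weights grow rapidly with $N$, and $\delta_0$ depends on $G$. We have not tried to optimise these quantities.

Three questions remain open. We have not classified the graphs with halting vertices that have almost complete excitatory realisations. We do not know whether one negative weight suffices for a fixed logistic activation function. Finally, our error bound concerns instantaneous kicks, and it would be useful to have a corresponding bound on transition rates under continuous noise.

## Appendix A. Properties of the saturating activation function

We have $\phi_S(1-x)=1-\phi_S(x)$. For $x\in(\frac14,\frac12)$, put $t=2-4x$ and $R=2t/(1-t^2)$. Then $\phi_S=1/(1+e^{2R})$ and
$$\phi_S'=\frac{4(1+t^2)}{(1-t^2)^2\cosh^2R}\ge16\,\phi_S(1-\phi_S). \tag{7}$$
The derivative of $\log\phi_S'$ with respect to $t$ is
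$$\frac{2t}{1+t^2}+\frac{4t}{1-t^2}-\frac{4(1+t^2)}{(1-t^2)^2}\tanh R.$$
This is negative, because $\tanh R\ge R/\sqrt{1+R^2}=2t/(1+t^2)$. So $\phi_S'$ increases strictly from $0$ to $4$ on $[\frac14,\frac12]$.

**Proof of Lemma 4.2.** Let $\alpha\in(\frac14,\frac12)$ solve $\phi_S'(\alpha)=2$. By (7), $\phi_S(\alpha)(1-\phi_S(\alpha))\le\frac18<\frac4{25}$, so $\alpha<x_*$.

The function $H$ increases up to $\alpha$, decreases on $[\alpha,1-\alpha]$ and increases afterwards. It equals $\frac14$ at $\frac14$, $\frac12$ and $\frac34$. Its local minimum is $\frac12-H(\alpha)$, which is positive because $H(\alpha)<\alpha<\frac12$. Hence $H(x)$ has the sign of $x$.

The same is true of $M$. This is immediate for $x\le0$ and for $x>\frac35$. On $(0,\frac12]$, convexity gives $\phi_S(x)\le x$. On $[\frac12,\frac35]$, the bound $M'\ge-\frac75$ gives $M\ge\frac15-\frac7{50}>0$. This proves (a).

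The function $M$ also has three intervals of strict monotonicity, and it equals $\frac15$ at $\frac15$, $\frac12$ and $\frac45$. This proves (b).

For (c), put $\theta_*=(x_*-\alpha)/2$ and $\kappa=H(\alpha+\theta_*)-H(x_*)>0$. As $c$ decreases from $H(\alpha)$ to $\frac14$, the two solutions of $H=c$ on either side of $\alpha$ separate continuously from distance $0$ to distance $\frac14$. Choose $c$ so that their distance is $\theta$. The third solution is $c+\frac12$, and $H'>0$ at the outer two.

Since $y^+<\alpha+\theta_*$, we have $c>H(\alpha+\theta_*)$. Also $H\le H(x_*)$ on $[x_*,\frac34]$, so $c-H\ge\kappa$ there. Finally, $c(\theta)\to H(\alpha)$ and $y^\pm\to\alpha$ as $\theta\to0$, which is why our constructions give sensitive families. □

## Appendix B. Ordered equilibria do not accumulate

For analytic, dissipative, strongly monotone systems, the absence of ordered arcs of equilibria is known [7,15], and part 3 below is the usual continuation argument. Parts 1 and 2 deal with flatness and reducibility. We use the Łojasiewicz inequality [16]: if a real analytic function has an isolated zero at the origin, then its absolute value is at least a positive multiple of some power of $|y|$ nearby.

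**Proof of Lemma 5.3.** Let $I=(\frac14,\frac34)$ for $\phi_S$, and $I=\mathbb R$ for $\phi_\varepsilon$. On $I$, the function $\phi$ is analytic with $\phi'>0$. Outside $I$, all its derivatives vanish.

Take a counterexample with the least possible number $n$ of cells, allowing arbitrary biases. After reflection, there are equilibria $\xi+y^m$ with $y^m\ge0$, $y^m\ne0$ and $y^m\to0$.

*1. In every counterexample with $n$ cells, $\xi\in I^n$.* Let $P=\{i:\xi_i\in I\}$, and suppose $P$ omits some cell. The equilibrium equations are
$$y_i^m=\sum_jw_{ij}\big(\phi(\xi_j+y_j^m)-\phi(\xi_j)\big).$$
The terms with $j\notin P$ are $O(|y^m|^d)$ for every $d$. Hence $|y^m|=O(|y_P^m|)$. In particular $P$ is not empty, $y_P^m\ne0$ for large $m$, and
$$|f^P(\xi_P+y_P^m)|=O(|y_P^m|^d)\quad\text{for every }d. \tag{8}$$

By minimality, $f^P$ has no other equilibrium above $\xi_P$ nearby. So the analytic function
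$$(t_i)_{i\in P}\mapsto\big|f^P\big(\xi_P+(t_i^2)_{i\in P}\big)\big|^2$$
has an isolated zero at the origin. The Łojasiewicz inequality now contradicts (8).

*2. The matrix $W$ is irreducible.* Otherwise, some proper non-empty set $S$ of cells receives no input from its complement. If $y_S^m\ne0$ infinitely often, the subnetwork on $S$ is a smaller counterexample. If not, the subnetwork on the complement is one.

*3. Continuation.* A limit point of $y^m/|y^m|$ is a non-negative null vector of $Df(\xi)$. By parts 1 and 2 and the Perron–Frobenius theorem, this vector is strictly positive and $Df(\xi)$ has rank $n-1$.

Some $n-1$ of the equilibrium equations therefore define an analytic curve through $\xi$. It has a strictly positive tangent and contains all nearby equilibria. The remaining equation has accumulating zeros on this curve, so it vanishes identically. Near $\xi$, the set of equilibria is thus exactly an increasing analytic curve.

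Parametrise this curve by $\sum_i x_i$, and extend it upwards to a maximal analytic curve of equilibria in $I^n$ with strictly positive tangent. The set of equilibria is bounded, since $\phi$ is bounded. So the curve increases to an equilibrium $\bar\xi$.

This point is a limit of equilibria below it, so it is itself a counterexample with $n$ cells. By part 1, $\bar\xi\in I^n$. The local description above then applies at $\bar\xi$ and extends the curve past it, contradicting maximality. □
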